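\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ch}{ch}

\title{Normal Approximation of Markov Tree Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a sum of bounded functions of a Markov tree process must be
approximately normal, given only the tree and the contraction coefficients of
its edges. For every tree and every choice of coefficients, the best constant
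in the Berry--Esseen bound equals, up to universal factors, the largest
size-biased mean of a cluster in an associated percolation. This yields a
necessary and sufficient condition for the central limit theorem, which on a
chain is Dobrushin's. The largest ordinary mean, which gives the right answer
on chains, gives the wrong one on trees.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Contraction coefficients make it possible to control a Markov process while
knowing almost nothing about its kernels. Kontorovich~\cite{kont} carried this
approach from chains to \emph{Markov tree processes}, proving concentration of
measure in terms of the contraction coefficients of the edges and the width of
the tree. Shriver~\cite{shriver} later replaced the width by the quantities
\begin{equation}
\label{eq:mintro}
m_u=\sum_{v\succeq u}\theta^{\operatorname{dist}(u,v)},
\end{equation}
where $\theta$ bounds the coefficients and $v$ ranges over $u$ and its
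descendants. These results bound the size of the fluctuations. We ask about
their shape: \emph{for which trees and contraction coefficients are the
fluctuations of a sum forced to be Gaussian?}

Let $S=\sum_v f_v(X_v)$ have variance $\sigma^2>0$, and put
\[
\rho(S)=\sup_{x\in\mathbb R}\bigl|\P\{S-\E S\le\sigma x\}-\Phi(x)\bigr|,
\]
where $\Phi$ is the standard normal distribution function. Both the kernels
and the functions may change from node to node.

For a chain of length $n$ the answer is a theorem of Dobrushin~\cite{dob}. If
the $f_v$ are uniformly bounded and the variances of the $f_v(X_v)$ are bounded
away from zero, then $\rho(S)\to0$ whenever
\begin{equation}
\label{eq:dob}
n(1-\theta)^3\to\infty .
\end{equation}
An example of Bernstein and Dobrushin shows that (\ref{eq:dob}) cannot be
weakened. Sethuraman and Varadhan~\cite{sv} gave a martingale proof, and rates
and cumulant estimates for chains go back to
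Statulevi\v{c}ius~\cite{stat,ss}. Later work on chains
includes~\cite{pel,dh,hw,vn}.

On trees, the central limit theorems we know of concern a single kernel used
throughout the tree. They begin with Kesten and Stigum~\cite{ks}; see also
\cite{guyon,bpd} for the binary tree and \cite{lr} for network sampling. On the
$d$-ary tree, the limit is normal when $d\lambda^2\le1$, with $\lambda$ the
modulus of the second eigenvalue of the kernel. For trees of arbitrary shape,
Weibel~\cite{weibel} proved a law of large numbers.

Here we answer the question for all finite trees. Keep each edge independently
with probability equal to its contraction coefficient, and let $N_u$ count the
nodes that can still be reached by descending from $u$. Set
\[
\Lambda=\max_u\frac{\E N_u^2}{\E N_u}.
\]
We prove (Theorems~\ref{thm:main} and~\ref{thm:lower}) that
\begin{equation}
\label{eq:twosided}
\frac{\Lambda}{56}\;\le\;\sup\,\sigma\rho(S)\;\le\;1600\,\Lambda ,
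\end{equation}
the supremum being over all processes on the given tree that obey the given
coefficients, and over all $f_v$ with values in $[0,1]$. Dobrushin's condition
becomes $(1-\theta)n/\Lambda^2\to\infty$, and this is necessary and sufficient
for each individual sequence of trees (Theorem~\ref{thm:clt}).

The mean $\E N_u$ is the number $m_u$ in (\ref{eq:mintro}), and it bounds the
martingale difference at $u$. From the chain case one would expect
$\max_u m_u$ to appear in (\ref{eq:twosided}). It does not: on a tree the
central limit theorem can fail although $\max_u m_u=o(\sigma)$.

\section{Bounding $\rho(S)$ for Markov tree processes}

\subsection{Notational preliminaries}

The state space $\X$ is a finite set; no bound will depend on its size. For
probability measures on $\X$ we write
$\|p-p'\|=\frac12\sum_x|p(x)-p'(x)|$. For $h:\X\to\mathbb C$, let
\[
ph=\sum_x p(x)h(x),\qquad \Var_p h=p\,|h-ph|^2,\qquad
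\osc h=\max_{x,y}|h(x)-h(y)| .
\]
Note that $|h-ph|\le\osc h$. The variance of a complex random variable $W$ is
$\E|W-\E W|^2$, and $\Log$ is the principal logarithm.

\subsection{Definition of the process and of $\Lambda$}

\subsubsection{Trees and Markov tree measures}

Let $T$ be a rooted tree whose nodes $1,\dots,n$ are numbered breadth-first,
so that $1$ is the root. We write $v^-$ for the parent of $v$, $\ch(u)$ for the
set of children of $u$, and $u\prec v$ when $v$ is a proper descendant of $u$.
An {\bf antichain} is a set of nodes no two of which are related by $\prec$.
The {\bf width} of $T$ is the largest number of nodes having the same depth.

A {\bf Markov tree process} on $T$ has a law of the form
\[
\P\{X=x\}=p_0(x_1)\prod_{v\ne1}P_v(x_{v^-},x_v),
\]
where the $P_v$ are Markov kernels. To treat the root like the other nodes, we
let $P_1$ be the kernel all of whose rows equal $p_0$, and let $X_{1^-}$ be a
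constant. Given numbers $\theta_v\in[0,1]$ with $\theta_1=0$, the process is
{\bf $\theta$-contracting} if
\[
\|P_v(x,\cdot)-P_v(x',\cdot)\|\le\theta_v\qquad\text{for all }v,x,x'.
\]
Given weights $c_v>0$, we call $S=\sum_v f_v(X_v)$ an {\bf admissible sum} for
$(T,\theta,c)$ if $X$ is $\theta$-contracting, the $f_v$ are real with
$\osc f_v\le c_v$, and $\sigma^2=\Var S>0$.

\subsubsection{Percolation moments}

Let $\omega_v$ be independent Bernoulli variables with means $\theta_v$, and
define, from the leaves up,
\[
N_u=c_u+\sum_{w\in\ch(u)}\omega_wN_w .
\]
Thus $N_u$ is the weight of the open cluster hanging from $u$. Its mean $m_u$
and variance $s_u$ satisfy
\begin{equation}
\label{eq:rec}
m_u=c_u+\sum_{w\in\ch(u)}\theta_wm_w,\qquad
s_u=\sum_{w\in\ch(u)}\theta_w\bigl(s_w+(1-\theta_w)m_w^2\bigr).
\end{equation}
We put
\[
\Lambda_u=\frac{\E N_u^2}{\E N_u}=m_u+\frac{s_u}{m_u},\qquad
\Lambda=\max_u\Lambda_u,\qquad M=\max_u m_u .
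\]
Clearly $M\le\Lambda$. By (\ref{eq:rec}), $\Lambda$ can be computed in one pass
over the tree.

\subsection{Statement of results}

\begin{thm}
\label{thm:main}
Every admissible sum for $(T,\theta,c)$ satisfies
\[
\rho(S)\le1600\,\frac{\Lambda}{\sigma}.
\]
Its cumulants satisfy $|\kappa_k(S)|\le4\,k!\,(24\Lambda)^{k-2}\sigma^2$ for
all $k\ge2$.
\end{thm}

So $S$ is nearly normal once $\sigma$ is large compared with $\Lambda$. On no
tree can this threshold be lowered by more than a constant factor:

\begin{thm}
\label{thm:lower}
For every $(T,\theta,c)$ there is a $\theta$-contracting process $Y$ with
states $\{0,1\}$ for which $S=\sum_vc_vY_v$ satisfies
\[
\Lambda/8\le\E S\le\sigma\le\Lambda\qquad\text{and}\qquad\rho(S)>1/7 .
\]
\end{thm}

The two theorems together give (\ref{eq:twosided}). To put them in Dobrushin's
form, take $c_v=1$ for all $v$ and a single number $\theta\in[0,1)$ on all
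edges. Call an admissible sum {\bf $\delta$-nondegenerate} if
$\Var f_v(X_v)\ge\delta$ for every $v$. Consider a sequence of pairs
$(T,\theta)$, whose index we suppress. We say that it has the {\bf central
limit property} if $\rho(S)\to0$ for every fixed $\delta>0$ and every
corresponding sequence of $\delta$-nondegenerate sums.

\begin{thm}
\label{thm:clt}
A sequence $(T,\theta)$ has the central limit property if and only if
\begin{equation}
\label{eq:crit}
(1-\theta)\,n/\Lambda^2\to\infty .
\end{equation}
Every $\delta$-nondegenerate sum satisfies
$\rho(S)\le3200\,\Lambda/\sqrt{\delta(1-\theta)n}$.
\end{thm}

\begin{cor}
\label{cor:ex}
In the setting of Theorem~\ref{thm:clt}, the following hold.
\begin{itemize}
\item[(a)] For trees of width at most $L$ we have $\Lambda\le2L/(1-\theta)$, so
the central limit property holds if
\begin{equation}
\label{eq:width}
n(1-\theta)^3/L^2\to\infty .
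\end{equation}
For any sequences $n$, $L$ and $\theta\ge\frac12$ violating (\ref{eq:width}),
it fails for some trees with $n$ nodes and width at most $L$.
\item[(b)] Fix $\theta$ and an integer $d\ge2$. The property holds for all
sequences of trees with $n\to\infty$ and at most $d$ children per node if and
only if $d\theta^2<1$. If $d\theta<1$, all such trees have
$\Lambda\le(1-d\theta)^{-2}$.
\item[(c)] For fixed $\theta$, the property holds if $n\to\infty$ and
$M=o(\sqrt n/\log n)$. For $\theta=\frac12$ it fails for a sequence of trees
with $n\to\infty$ and $M=O(\sqrt n/\log n)$.
\end{itemize}
\end{cor}

\begin{rem}
With $L=1$, (\ref{eq:width}) is (\ref{eq:dob}). The phenomenon in (c) cannot
occur on a chain, whatever the coefficients and weights. There
\[
\E N_u^2\le2\sum_{v\succeq u}c_v\,\P\{v\text{ is in the cluster of }u\}\,m_v
\le2Mm_u,
\]
so $\Lambda\le2M$. The threshold in (b) is that of Kesten and Stigum, except
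that the critical case now falls on the non-Gaussian side.
\end{rem}

\subsection{Proof of main result}
\label{sec:proofmain}

The plan is to bound $\log\E e^{z(S-\E S)}$ by a multiple of $\sigma^2|z|^2$ on
a complex disc of radius comparable to $1/\Lambda$. One system of weights
serves both to show that the logarithm exists and to bound it.

\begin{lem}
\label{lem:phi}
Let
\[
\varphi_u=m_u+\frac{s_u}{\Lambda},\qquad
b_u=\frac{\theta_u\varphi_u}{1-(1-\theta_u)\varphi_u/(4\Lambda)} .
\]
Then $m_u\le\varphi_u\le\Lambda$ and $c_u+\sum_{w\in\ch(u)}b_w\le\varphi_u$
for every $u$.
\end{lem}

\begin{proof}
Fix a node $w$ and put $x=m_w/\Lambda\in(0,1]$. From $s_w\le m_w(\Lambda-m_w)$
we get $\varphi_w\le m_w(2-x)=\Lambda x(2-x)\le\Lambda$. Hence
\[
\frac{\varphi_w^2}{4\Lambda-\varphi_w}
\le\frac{m_w^2}{\Lambda}\cdot\frac{4-4x+x^2}{4-2x+x^2}\le\frac{m_w^2}{\Lambda},
\]
and so
\[
b_w=\theta_w\varphi_w+
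\frac{\theta_w(1-\theta_w)\varphi_w^2}{4\Lambda-(1-\theta_w)\varphi_w}
\le\theta_wm_w+\frac{\theta_w\bigl(s_w+(1-\theta_w)m_w^2\bigr)}{\Lambda}.
\]
Sum over $w\in\ch(u)$ and use (\ref{eq:rec}).
\end{proof}

We use two standard properties of contraction coefficients:
\begin{equation}
\label{eq:contr}
\osc P_vg\le\theta_v\osc g,\qquad
\Var (P_vg)(X_{v^-})\le\theta_v\Var g(X_v).
\end{equation}
The first is needed only for real $g$. The second says that the maximal
correlation of $X_{v^-}$ and $X_v$ is at most $\sqrt{\theta_v}$
\cite[Lemma~5.1]{sv}. It extends to complex $g$ by separating real and
imaginary parts. The next lemma is a nonlinear version of the first property.
Its error term must vanish as $\theta\to1$, since otherwise errors would
accumulate along long paths.

\begin{lem}
\label{lem:log}
Let $0<a\le\frac14$, and let $h:\X\to\mathbb C$ have $\osc h\le a$. For a
probability measure $p$ we have $|pe^{h-ph}-1|\le\frac1{24}$, so that
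\[
\Lg_ph=ph+\Log\bigl(pe^{h-ph}\bigr)
\]
is a well-defined logarithm of $pe^h$. Moreover:
\begin{itemize}
\item[(a)] $|\Lg_ph-ph|\le\Var_ph$;
\item[(b)] if $\|p-p'\|\le\theta\le1$, then
$\displaystyle|\Lg_ph-\Lg_{p'}h|\le\frac{\theta a}{1-2(1-\theta)a}$.
\end{itemize}
\end{lem}

\begin{proof}
For $|\zeta|\le\frac14$ we have $|e^\zeta-1-\zeta|\le\frac23|\zeta|^2$. Thus
$y=pe^{h-ph}-1$ satisfies $|y|\le\frac23\Var_ph\le\frac1{24}$, and (a) follows
from $|\Log(1+y)|\le|y|/(1-|y|)$.

For (b), note first that the exponential image of a closed disc $D$ of radius
$a$ is convex. Indeed, up to a complex factor its boundary is the simple closed
curve $t\mapsto\exp(ae^{it})$, whose tangent angle $t+\pi/2+a\sin t$ is
increasing. If $D$ contains the range of $h$, it follows that $pe^h=e^\xi$ for
some $\xi\in D$. Since also $ph\in D$, we have $|\xi-ph|<\pi$, and so
$\Lg_ph=\xi\in D$.

Centring $D$ at $h(x)$ shows that $|\Lg_qh-h(x)|\le a$ for every $x$ and every
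probability measure $q$. We may therefore centre $D$ at $\Lg_qh$, which gives
\begin{equation}
\label{eq:diam}
|\Lg_qh-\Lg_{q'}h|\le a\qquad\text{for all probability measures }q,q'.
\end{equation}

The measure $\min(p,p')$ has mass at least $1-\theta$. Hence there are
probability measures $q_0,q,q'$ with $p=(1-\theta)q_0+\theta q$ and
$p'=(1-\theta)q_0+\theta q'$. Put
\[
\xi=\Lg_qh-\Lg_{q_0}h,\qquad\xi'=\Lg_{q'}h-\Lg_{q_0}h,\qquad
G(\zeta)=\Log(1-\theta+\theta e^\zeta).
\]
By (\ref{eq:diam}), $|\xi|$, $|\xi'|$ and $|\xi-\xi'|$ are at most $a$. The
number $\Lg_ph-\Lg_{q_0}h$ is a logarithm of $1-\theta+\theta e^\xi$ of modulus
at most $a$, so it equals $G(\xi)$. The same holds for $p'$ and $\xi'$, whence
$\Lg_ph-\Lg_{p'}h=G(\xi)-G(\xi')$. Finally, for $|\zeta|\le a$,
\[
|G'(\zeta)|=\frac{\theta}{|1+(1-\theta)(e^{-\zeta}-1)|}
\le\frac{\theta}{1-2(1-\theta)a}.\qedhere
\]
\end{proof}

Given functions $g_v:\X\to\mathbb C$, define their {\bf potential} $W=(W_v)$ by
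\[
W_u=g_u+\sum_{w\in\ch(u)}P_wW_w .
\]
Define the {\bf energy} of any family of functions $W$ by
\[
\En(W)=\sum_v\E\bigl|W_v(X_v)-(P_vW_v)(X_{v^-})\bigr|^2=\sum_v(A_v-B_v),
\]
where
\begin{equation}
\label{eq:AB}
A_v=\Var W_v(X_v),\qquad B_v=\Var(P_vW_v)(X_{v^-})\le\theta_vA_v .
\end{equation}
Then $\sqrt{\En}$ is a seminorm. If $W$ is the potential of $g$, then
\[
\sum_vg_v(X_v)=P_1W_1+\sum_v\bigl(W_v(X_v)-(P_vW_v)(X_{v^-})\bigr),
\]
and the terms of the last sum are martingale differences in the breadth-first
order. This is the tree form of the decomposition used in~\cite{sv}.
Consequently
\begin{equation}
\label{eq:var}
\E\sum_vg_v(X_v)=P_1W_1,\qquad\Var\sum_vg_v(X_v)=\En(W).
\end{equation}

The following inequality is what lets us work with the true variance of $S$,
however much cancellation the sum contains.

\begin{lem}
\label{lem:energy}
Let $W$ be the potential of $g$, and suppose that $\osc W_v\le\beta\varphi_v$
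for all $v$. Then
\[
\En(W)\le8\beta\Lambda\sum_v\E|g_v(X_v)| .
\]
\end{lem}

\begin{proof}
Put $t=1/(4\Lambda)$, so that $1/\varphi_v\ge t$ for all $v$. Fix $u$, and
evaluate all functions at $X_u$. The covariance of $g_u$ and $W_u$ has modulus
at most $\E|g_u|\cdot\osc W_u$. Therefore
\[
A_u-2\beta\varphi_u\E|g_u|\le\Var(W_u-g_u)
\le\Bigl(\sum_{w\in\ch(u)}\sqrt{B_w}\Bigr)^2
\le\varphi_u\sum_{w\in\ch(u),\ \theta_w>0}\frac{B_w}{b_w}.
\]
The last step uses the Cauchy--Schwarz inequality, Lemma~\ref{lem:phi}, and the
fact that $B_w=0$ when $\theta_w=0$. For $\theta_w>0$, (\ref{eq:AB}) gives
\[
\frac{B_w}{b_w}=\frac{B_w}{\theta_w}\Bigl(\frac1{\varphi_w}-t\Bigr)+tB_w
\le\frac{A_w}{\varphi_w}-t(A_w-B_w).
\]
The right side is nonnegative for every $w$, so
\[
\frac{A_u}{\varphi_u}\le2\beta\,\E|g_u|
+\sum_{w\in\ch(u)}\Bigl(\frac{A_w}{\varphi_w}-t(A_w-B_w)\Bigr).
\]
On summing over $u$, the terms $A_w/\varphi_w$ with $w\ne1$ cancel, leaving
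\[
\frac{A_1}{\varphi_1}+t\sum_{w\ne1}(A_w-B_w)\le2\beta\sum_u\E|g_u(X_u)| .
\]
The left side is at least $t\,\En(W)$.
\end{proof}

These three lemmas combine into the estimate behind Theorem~\ref{thm:main}.

\begin{lem}
\label{lem:maintech}
Let $S$ be admissible. There is a holomorphic function $K$ on
$|z|<1/(8\Lambda)$ with $K(0)=0$ and $e^{K(z)}=\E e^{z(S-\E S)}$. It satisfies
\[
|K(z)|\le4\sigma^2|z|^2\qquad\text{for }|z|\le\frac1{24\Lambda}.
\]
\end{lem}

\begin{proof}
Let $R=1/(8\Lambda)$ and $|z|<R$. Write $(\Lg_vh)(x)$ for $\Lg_ph$ with
$p=P_v(x,\cdot)$. Define functions $h_u:\X\to\mathbb C$, from the leaves up, by
\begin{equation}
\label{eq:h}
h_u=zf_u+\sum_{w\in\ch(u)}\Lg_wh_w .
\end{equation}
We claim that $h_u$ is well defined, is holomorphic in $z$, vanishes at $z=0$,
and satisfies
\begin{equation}
\label{eq:osch}
\osc h_u\le R\varphi_u\le\tfrac18 .
\end{equation}
Suppose this holds for the children of $u$. Lemma~\ref{lem:log} applies to
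$h_w$ with $a=R\varphi_w$. It shows that $\Lg_wh_w$ is well defined and
holomorphic in $z$, and part (b) gives $\osc\Lg_wh_w\le Rb_w$. The claim for
$u$ now follows from Lemma~\ref{lem:phi}.

Exponentiating (\ref{eq:h}) gives
$e^{h_u}=e^{zf_u}\prod_{w\in\ch(u)}P_we^{h_w}$. Hence
$P_1e^{h_1}=\E e^{zS}$, and we may take $K(z)=\Lg_1h_1-z\E S$.

Let $Z$ be the potential of $f$. By (\ref{eq:var}), (\ref{eq:contr}) and
(\ref{eq:rec}),
\[
P_1Z_1=\E S,\qquad\En(Z)=\sigma^2,\qquad\osc Z_u\le m_u\le\varphi_u .
\]
Put $\psi_v=\Lg_vh_v-P_vh_v$ and $r_v=h_v-zZ_v$. By Lemma~\ref{lem:log}(a),
\begin{equation}
\label{eq:psi}
\sum_v\E|\psi_v(X_{v^-})|\le\En(h).
\end{equation}
By (\ref{eq:h}), $r$ is the potential of the functions
$g_u=\sum_{w\in\ch(u)}\psi_w$. Using (\ref{eq:var}), we find
\begin{equation}
\label{eq:K}
K(z)=\psi_1+P_1r_1=\sum_v\E\psi_v(X_{v^-}),
\qquad\text{so}\qquad|K(z)|\le\En(h).
\end{equation}

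It remains to bound $\En(h)$. As $z\to0$ we have $h_v=O(|z|)$, hence
$\psi_v=O(|z|^2)$, hence $r_v=O(|z|^2)$. For fixed $x,y\in\X$, the holomorphic
function $z\mapsto r_u(x)-r_u(y)$ therefore vanishes to second order at $0$. By
(\ref{eq:osch}) it is bounded by $2R\varphi_u$ on $|z|<R$. The Schwarz lemma
yields
\[
\osc r_u\le2R\varphi_u\,\frac{|z|^2}{R^2}=16\Lambda|z|^2\varphi_u .
\]
Now apply Lemma~\ref{lem:energy} and (\ref{eq:psi}). For
$|z|\le1/(24\Lambda)$ they give
\[
\En(r)\le128\,\Lambda^2|z|^2\,\En(h)\le\tfrac14\En(h).
\]
Since $h=zZ+r$, we obtain $\sqrt{\En(h)}\le|z|\sigma+\frac12\sqrt{\En(h)}$.
Thus $\En(h)\le4\sigma^2|z|^2$, and (\ref{eq:K}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cumulant bound is Cauchy's estimate for $K$ on the circle
$|z|=1/(24\Lambda)$. The passage to $\rho(S)$ is classical~\cite{ss}, and we
include it to obtain the constant.

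On $|z|\le1/(24\Lambda)$ the function $K(z)/(\sigma z)^2-\frac12$ is
holomorphic, vanishes at $0$, and is bounded by $\frac92$. By the Schwarz lemma
its modulus is at most $108\Lambda|z|$. Let $\varepsilon=\Lambda/\sigma$ and
$t_0=1/(432\varepsilon)$. For real $t$ with $|t|\le t_0$,
\[
|K(it/\sigma)+t^2/2|\le108\,\varepsilon|t|^3\le t^2/4 .
\]
The characteristic function $\chi$ of $(S-\E S)/\sigma$ therefore satisfies
$|\chi(t)-e^{-t^2/2}|\le108\,\varepsilon|t|^3e^{-t^2/4}$ in this range.
Esseen's smoothing inequality \cite[XVI.3]{feller} gives
\[
\rho(S)\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\chi(t)-e^{-t^2/2}|}{|t|}\,dt
+\frac{24}{\pi\sqrt{2\pi}\,t_0}
\le432\Bigl(\frac1{\sqrt\pi}+\frac{24}{\pi\sqrt{2\pi}}\Bigr)\varepsilon
\le1600\,\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}

A nonnegative variable whose mean does not exceed its standard deviation is far
from normal. We shall build such a variable from percolation clusters. A single
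cluster has variance at most $M\Lambda$, which may be much less than
$\Lambda^2$, so we need many disjoint clusters with a large ratio of variance
to mean.

Put $\mu_w=\theta_wm_w$ and $\ell_w=\Lambda_w-\mu_w\in[0,\Lambda]$. Then
$\omega_wN_w$ has mean $\mu_w$ and variance $\mu_w\ell_w$, and
\begin{equation}
\label{eq:Lrec}
m_u=c_u+\sum_{w\in\ch(u)}\mu_w,\qquad
\Lambda_u=m_u+\frac1{m_u}\sum_{w\in\ch(u)}\mu_w\ell_w .
\end{equation}

\begin{lem}
\label{lem:anti}
Let $\tau\ge0$. For every node $u$ there is an antichain $\A$ of proper
descendants of $u$, possibly empty, such that $\ell_w\ge\tau$ for all $w\in\A$
and
\[
\sum_{w\in\A}\mu_w\ge\Lambda_u-\tau-2M .
\]
\end{lem}

\begin{proof}
We use induction from the leaves. If $\Lambda_u\le\tau+2M$, as is the case at a
leaf, take $\A=\emptyset$. Otherwise let $v$ be a child of $u$ with $\ell_v$
maximal. By (\ref{eq:Lrec}), $\ell_v\ge\Lambda_u-M\ge\tau+M$.

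Let $\A_0$ be the set of children $w\ne v$ with $\ell_w\ge\tau$. Put
$G=\sum_{w\in\A_0}\mu_w$ and $H=m_u-\mu_v-G\ge0$. The remaining children have
$\ell_w<\tau$, and their $\mu_w$ add up to at most $H$. Hence
\[
\sum_{w\in\ch(u)}\mu_w\ell_w\le(m_u-H)\ell_v+H\tau
\le m_u\ell_v-HM\le m_u(\ell_v-H).
\]
By (\ref{eq:Lrec}), $\Lambda_u\le m_u+\ell_v-H=G+\Lambda_v$. Take $\A$ to be
the union of $\A_0$ and the antichain already constructed for $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given an antichain $\A$ and numbers $q_w\in[0,1]$, let $Y_w$, $w\in\A$, be
Bernoulli variables with means $q_w$, independent of each other and of
$\omega$. Set $Y_v=\omega_vY_{v^-}$ if $v$ is a proper descendant of a node of
$\A$, and $Y_v=0$ at all remaining nodes. This is a $\theta$-contracting Markov
tree process, and
\[
S=\sum_vc_vY_v=\sum_{w\in\A}Y_wN_w
\]
is a sum of independent terms.

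Suppose first that $M>\Lambda/4$. Take $\A=\{u\}$ with $m_u=M$, and
$q_u=\frac12$. Then $\E S=M/2\ge\Lambda/8$, and
$\sigma^2=M\Lambda_u/2-M^2/4$ lies between $M^2/4$ and $\Lambda^2$.

Suppose next that $M\le\Lambda/4$. Apply Lemma~\ref{lem:anti} with
$\tau=3\Lambda/8$ at a node where $\Lambda_u=\Lambda$. This gives an antichain
with $\sum\mu_w\ge\Lambda/8$. Let $\A$ be a minimal subset of it with this
property, and take $q_w=\theta_w$. Since each $\mu_w\le\Lambda/4$,
\[
\Lambda/8\le\E S=\sum_{w\in\A}\mu_w\le3\Lambda/8=\tau .
\]
Moreover $\sigma^2=\sum_{w\in\A}\mu_w\ell_w$ lies between
$\tau\,\E S\ge(\E S)^2$ and $\Lambda\,\E S\le\Lambda^2$.

In both cases $S\ge0$ and $\E S\le\sigma$. Hence $(S-\E S)/\sigma\ge-1$, and
$\rho(S)\ge\Phi(-1)>1/7$.
\end{proof}

\begin{rem}
The rate $\Lambda/\sigma$ is also attained with $\sigma$ arbitrarily large.
Take $\A=\{u\}$ with $\Lambda_u=\Lambda$, and $q_u=\frac14$. From
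$\E S\cdot\E S^3\ge(\E S^2)^2$ we get
\[
\kappa_3(S)/\sigma^2\ge\sigma^2/\E S-\E S=\Lambda-m_u/2\ge\Lambda/2 .
\]
Join $k$ copies of $T$ by edges with coefficient $0$, which leaves $\Lambda$
unchanged, and let $S_k$ be the sum of $k$ independent copies of $S$.
Esseen~\cite{esseen} showed that
$\lim_k\sqrt k\,\rho(S_k)\ge|\kappa_3(S)|/(6\sqrt{2\pi}\,\sigma^3)$. Thus
$\rho(S_k)\ge\Lambda/(31\sqrt{\Var S_k})$ for large $k$.
\end{rem}

\subsection{Proof of the central limit criterion}

From now on $c_v=1$ for all $v$, and $\theta_v=\theta$ for all $v\ne1$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
For sufficiency we adapt the variance bound of \cite[Proposition~4.1]{sv}. Let
$Z$ be the potential of $f$, with $A_v,B_v$ as in (\ref{eq:AB}). Since
$f_u=Z_u-\sum_{w\in\ch(u)}P_wZ_w$, we have
$\sqrt\delta\le\sqrt{A_u}+\sum_{w\in\ch(u)}\sqrt{A_w}$. Summing over $u$ gives
\[
n\sqrt\delta\le2\sum_v\sqrt{A_v}\le2\Bigl(n\sum_vA_v\Bigr)^{1/2}.
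\]
Therefore $\sigma^2=\sum_v(A_v-B_v)\ge(1-\theta)\delta n/4$, and
Theorem~\ref{thm:main} gives the stated bound.

For necessity we follow the idea of the Bernstein--Dobrushin example, and add
to a non-Gaussian sum some nondegenerate terms that almost cancel. Suppose that
$(1-\theta)n\le C\Lambda^2$ along a subsequence. Let $Y$ be the process built
in the proof of Theorem~\ref{thm:lower}, with sum $S_0$ and standard deviation
$\sigma_0$. Using the same $\omega$, define signs $\xi_v$ as follows. If
$\omega_v=1$, then $\xi_v=\xi_{v^-}$. Otherwise, and in particular at the root,
$\xi_v$ is a fresh uniform sign.

Both $\xi$ and $X=(Y,\xi)$ are Markov tree processes. On $\{\omega_v=0\}$ the
value of $X_v$ does not depend on $X_{v^-}$, so $X$ is $\theta$-contracting.
Each $\xi_v$ is uniform and independent of $Y$.

Choose deterministic signs $\epsilon_v$ so that the numbers
\[
z_u=\epsilon_u+\theta\sum_{w\in\ch(u)}z_w
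\]
all lie in $[-1,1]$. This can be done from the leaves up. Start with
$\epsilon_u=1$ and add the terms $\theta z_w$ one at a time. Whenever the new
term has the same sign as the running total, first reverse all signs in the
subtree of $w$.

Let $U=\sum_v\epsilon_v\xi_v$. For the process $\xi$, the potential of the
functions $x\mapsto\epsilon_vx$ is $x\mapsto z_vx$. By (\ref{eq:var}), and
since $\Lambda\ge1$, along the subsequence we have
\[
\Var U=z_1^2+(1-\theta^2)\sum_{v\ne1}z_v^2\le1+2(1-\theta)n\le(1+2C)\Lambda^2 .
\]

Fix $\eta>0$ by $64\eta^2(1+2C)=1/100$, and let
$f_v(X_v)=\frac12(Y_v+\eta\epsilon_v\xi_v)$. The sum
$S=\frac12(S_0+\eta U)$ is admissible and $(\eta^2/4)$-nondegenerate. As $S_0$
and $U$ are uncorrelated, $2\sigma\ge\sigma_0$. Using
$S_0-\E S_0\ge-\sigma_0$, $\sigma_0\ge\Lambda/8$ and Chebyshev's inequality, we
get
\[
\P\{S-\E S\le-2\sigma\}\le\P\{\eta U\le-\sigma_0\}
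\le\frac{\eta^2\Var U}{\sigma_0^2}\le\frac1{100}.
\]
Since $\Phi(-2)>1/50$, we have $\rho(S)>1/100$ along the subsequence.
\end{proof}

To apply the criterion it helps to compare $\Lambda$ with $M$.

\begin{lem}
\label{lem:M}
For unit weights, $\Lambda\le M^2$ and $\Lambda\le M(1+\log n)$.
\end{lem}

\begin{proof}
We have $\E N_u^2=m_u^2+s_u\le M^2+\sum_{w\in\ch(u)}\theta_w\E N_w^2$. By
induction $\E N_u^2\le M^2m_u$, which is the first bound.

For the second, let $n_u$ be the size of the subtree of $u$. We show by
induction that $s_u\le Mm_u\log(n_u/m_u)$, which suffices because $m_u\ge1$.
Omit the children with $\theta_w=0$, and use $1-\theta_w\le\log(1/\theta_w)$ in
(\ref{eq:rec}). This gives
\[
s_u\le M\sum_w\mu_w\log\frac{n_w}{\mu_w}
\le M\Bigl(1+\sum_w\mu_w\Bigr)\log\frac{1+\sum_wn_w}{1+\sum_w\mu_w}
\le Mm_u\log\frac{n_u}{m_u},
\]
where the middle step is the concavity of the logarithm.
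\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
(a) Write $N_u=\sum_{k\ge0}N^{(k)}$, where $N^{(k)}$ counts the cluster nodes
$k$ levels below $u$. Given the edges in the first $k$ of these levels, the
conditional mean of $N^{(l)}$ is at most $L\theta^{l-k}$ for $l\ge k$. Hence
\[
\E N_u^2\le2\sum_{k\le l}\E N^{(k)}N^{(l)}\le\frac{2L}{1-\theta}\,m_u .
\]

For the converse, attach $L$ paths to the root and keep the first $n$ nodes in
breadth-first order. Put $\alpha=1-\theta\le\frac12$. At least
$\min\{n,L/(4\alpha)\}$ nodes have depth at most $\lfloor1/(2\alpha)\rfloor$.
Each of them lies in the cluster of the root with probability at least
$\frac12$. Thus $\Lambda\ge m_1\ge\frac12\min\{n,L/(4\alpha)\}$, and
\[
\alpha n/\Lambda^2\le\max\{4,\;64\,n\alpha^3/L^2\}.
\]
So (\ref{eq:crit}) fails whenever (\ref{eq:width}) does.

(b) Suppose $d\theta^2<1$. Choose $\vartheta\ge\theta$ with
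$d^{-1}<\vartheta<d^{-1/2}$, and let $h=\lfloor\log_dn\rfloor$. Then
\[
M\le\sum_{k=0}^h(d\vartheta)^k+n\vartheta^{h+1}
=O\bigl(n^{\log_d(d\vartheta)}\bigr).
\]
The exponent is less than $\frac12$, so $\Lambda=o(\sqrt n)$ by
Lemma~\ref{lem:M}. If $d\theta^2\ge1$, the complete $d$-ary tree of depth $h$
has $\Lambda\ge(d\theta)^h\ge d^{h/2}\ge\sqrt{n/2}$, and (\ref{eq:crit}) fails.
If $d\theta<1$, then $M\le(1-d\theta)^{-1}$, and we use $\Lambda\le M^2$.

(c) The first claim follows from Lemma~\ref{lem:M}. For the second, take the
complete binary tree of depth $h$ and give each of its leaves
$q=\lceil2^h/h^2\rceil$ children. As $h\to\infty$, we have
$n\sim2^hq\sim(hq)^2$, and $\log n$ is of order $h$.

Let $m^{(j)}$ and $s^{(j)}$ be the values of $m$ and $s$ at depth $h-j$. For
$\theta=\frac12$, (\ref{eq:rec}) gives
\[
m^{(j)}=1+q/2+j,\qquad
s^{(j+1)}=s^{(j)}+\tfrac12\bigl(m^{(j)}\bigr)^2\ge s^{(j)}+q^2/8 .
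\]
Hence $M\sim q/2=O(\sqrt n/\log n)$, whereas
\[
\Lambda\ge s^{(h)}/m^{(h)}\ge(1+o(1))\,hq/4\sim\sqrt n/4 .
\]
So (\ref{eq:crit}) fails.
\end{proof}

\section{Discussion}

We have identified, for each tree and each choice of contraction coefficients,
the standard deviation above which bounded additive functionals must be close
to normal. We claim nothing new for chains with a common coefficient. The new
points are the arbitrary tree and coefficients, the quantity $\Lambda$, and the
converse on every tree. For the trees constructed in Corollary~\ref{cor:ex}(c),
every martingale difference of a $\delta$-nondegenerate sum is
$O(\sigma/\log n)$. The central limit theorem fails there because the
conditional variances obey no law of large numbers. In the chain argument
of~\cite{sv}, one condition secures both requirements.

Several ingredients come from elsewhere. Percolation is a familiar majorant for
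the flow of information through contracting kernels; see Polyanskiy and
Wu~\cite{pw}. The bound $s_u\le\Lambda m_u$ has the form of the testing
condition for Carleson measures on trees~\cite{ars}. Lemmas~\ref{lem:phi}
and~\ref{lem:energy} were suggested by that theory and by the trace
inequalities of Maz'ya and Verbitsky~\cite{mv}. Excluding zeros by following a
tree recursion in the complex plane is a standard method for partition
functions; see, for example,~\cite{pr}.

Michelen and Sahasrabudhe~\cite{ms} showed that, for a variable with values in
$\{0,\dots,n\}$, a zero-free disc of radius $R$ already implies
$\rho=O(\log n/(R\sigma))$, and that the logarithm is needed in general. For
Markov tree processes, Lemma~\ref{lem:energy} removes both the logarithm and
the restriction to integer values.

Our numerical constants are far from optimal. We also do not know whether a
percolation quantity decides the same question on general directed acyclic
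graphs, where the recursion (\ref{eq:h}) is no longer available.

\end{document}
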